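# Rebuildings of the Ground State in Hopfield Type Networks without Spurious Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of $n$ spins whose Hebb matrix is built from any number of real patterns. A common distortion $x$ shifts $p$ entries of the pattern matrix, lying in different rows and columns. We ask how many times the ground state can be rebuilt as $x$ varies, if for every real $x$ each fixed point is a ground state. For $p=1$ and $n\ge2$ the maximum is exactly $2n-3$. Already for $p=2$ and $n\ge3$ it is at least $2^{n/10}$. For every fixed $p$ it is $O(c_p^n)$ with $c_p<2$, whereas $2^{n-1}-1$ is attained when spurious fixed points are permitted. With an external field affine in $x$, the exact maxima for $p=0$ and $p=1$ are $n$ and $\lfloor (n+3)^2/4\rfloor-3$. The results are interpreted for neural networks and for the Ising model.

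## I. INTRODUCTION

A Hopfield type network with the pattern matrix $\mathbf S$ has the connection matrix $\mathbf S^{\rm T}\mathbf S$, with the diagonal removed. Its fixed points are the local maxima of

$$F(\sigma)=\|\mathbf S\sigma\|^2,\qquad \sigma=(\sigma_1,\dots,\sigma_n),\quad\sigma_i=\pm1, \tag{1}$$

that is, the vectors at which no single flip strictly increases $F$. The global maxima are the *ground states*. Any other fixed point is *spurious*.

Litinskii [1] studied the patterns

$$\mathbf S(x)=\mathbf S_0-x\mathbf E_p, \tag{2}$$

where $\mathbf E_p$ has ones in the positions $(1,1),\dots,(p,p)$ and zeros elsewhere. In his basic model $\mathbf S_0$ is the $p\times n$ matrix of ones. As $x$ grows, the ground state is rebuilt at most $p$ times, and no spurious fixed point ever appears. After a rotation of the patterns the number of rebuildings can reach $2^p-1$. This result, however, concerns only the ground state, as he later stressed [2].

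Can the two properties be combined? We let $\mathbf S_0$ be an arbitrary real matrix with $n$ columns and at least $p$ rows, and ask:

*How many rebuildings of the ground state are possible if the network has no spurious fixed points for any value of the distortion?*

The requirement is severe, because the ground state must then move by single flips, each made exactly when the local field of the flipped spin vanishes. With one distorted entry this leaves room for only $2n-3$ rebuildings. We show that two distorted entries allow exponentially many.

Section II contains the results and the main construction, and Section III interprets them. The remaining proofs are in the Appendix.

Exponentially many changes of the optimum are familiar when local maxima are disregarded, for instance in parametric minimum cut [3]. The analog-to-digital converter of Tank and Hopfield [4] is another example, and its spurious states are a well-known defect [5]. Goldfarb's deformed cubes (see [6]) have exponentially many changes and no spurious maxima, but their objectives have high degree in the binary variables. For one fixed quadratic functional, all ascents from a given state can be exponentially long [7,8]. We know of no earlier quadratic family that has superpolynomially many rebuildings and is free of spurious fixed points throughout.

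Several devices in our construction are borrowed. Hierarchical penalties, and control variables that pass a value between copies of a circuit, are used in local-search reductions [9]. Erasing a register with the help of another one is Bennett's idea [10]. Encoding the points $(t,t^2)$ in binary variables appears in [11]. The new task is to make every flip occur at zero local field, with symmetric couplings and with no traps elsewhere in the cube.

**Notations.** The spins $\sigma_1,\dots,\sigma_p$ are called *distorted*. Terms that do not depend on $\sigma$ are dropped freely. A binary variable with the values $0,1$ is called a *neuron*, and it is *active* when it equals $1$.

## II. Mathematical Results

### A. Clean families

Substituting (2) into (1) gives $\|\mathbf S_0\sigma\|^2-2x\sum_{l\le p}\sigma_l(\mathbf S_0\sigma)_l+px^2$. So we deal with

$$F_x(\sigma)=A(\sigma)+xB(\sigma), \tag{3}$$

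where $A$ and $B$ are quadratic forms and every product $\sigma_i\sigma_j$ in $B$ contains a distorted spin. We call (3) a *$p$-family*.

Every $p$-family arises from (2). Indeed, choose the first $p$ rows $s^{(l)}$ of $\mathbf S_0$ so that $B=-2\sum_l\sigma_l(s^{(l)},\sigma)$. For large $\lambda$ the form $A-\sum_l(s^{(l)},\sigma)^2+\lambda\|\sigma\|^2$ is a sum of $n$ squares, and these supply $n$ further, undistorted rows.

The *local field* $h_i(\sigma,x)=\alpha_i(\sigma)+x\beta_i(\sigma)$ is the coefficient of $\sigma_i$ in (3). For $i>p$ the slope $\beta_i$ depends only on the distorted spins.

The *rebuilding points* are the breaks of the convex piecewise linear function $\max_\sigma F_x(\sigma)$. A family is *clean* if it has no spurious fixed points for any real $x$. Equivalently, at each $x$ all its fixed points have the same value. This certainly holds if, up to an overall sign, they can differ in only one spin.

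Let $N_p(n)$ be the largest number of rebuilding points of a clean $p$-family with $n$ spins.

**Theorem 1.** *For $n\ge2$,*
$$N_1(n)=2n-3 .$$
*For $n\ge3$ and $2\le p\le n$,*
$$2^{n/10}\le N_p(n)\le 8\cdot3^{p+1}n^3\,2^{\gamma_pn},\qquad \gamma_p=\frac{\log_23}{\log_23+2^{1-p}}<1. \tag{4}$$

For comparison, take the 1-family $2x\sigma_1y-y^2$ with $y=\sum_{i\ge2}2^i\sigma_i$. At $\sigma_1=1$ it equals $x^2-(x-y)^2$, so it has $2^{n-1}-1$ rebuilding points. Thus for fixed $p$ cleanliness always costs an exponential factor.

All our upper bounds start from the following lemma, which holds for arbitrary functions $A$ and $B$.

**Lemma 1.** *Let a clean family have the rebuilding points $x_1<\dots<x_N$. There is a sequence of single flips, divided into $N$ nonempty consecutive portions, such that*

- *every flip strictly increases $B$;*
- *the vectors before and after a flip of the $k$-th portion are both ground states at $x_k$.*

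*Proof.* Start from a ground state just to the left of $x_k$. It is also a ground state at $x_k$. Choose $\varepsilon>0$ so that no two different lines $A(\sigma)+xB(\sigma)$ cross in $(x_k,x_k+\varepsilon]$.

If the current vector is not a ground state at $x_k+\varepsilon$, it is not a fixed point there, so some flip improves it. This flip is an improvement on all of $(x_k,x_k+\varepsilon]$. Hence the new vector is again a ground state at $x_k$, and it has a larger $B$.

Repeating the step, we reach a ground state at $x_k+\varepsilon$, which stays one until the next rebuilding point. At least one flip was made, because the slope of the maximum increases at $x_k$. ∎

We call this sequence the *chain*. If the $k$-th portion flips $\sigma_i$ at the vector $\sigma$, then

$$h_i(\sigma,x_k)=0,\qquad\beta_i(\sigma)\neq0,\qquad\text{and the new value of }\sigma_i\text{ is }\operatorname{sign}\beta_i(\sigma). \tag{5}$$

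The upper bound in (4) is proved in Appendix C.

### B. One distorted entry

Here $B=\sum_{i\ge2}b_i\sigma_1\sigma_i$. A flip of $\sigma_1$ reverses the sign of $B$, so the chain contains at most one such flip. While $\sigma_1$ is constant, every other spin flips at most once. If $\sigma_1$ never flips, the chain therefore has at most $n-1\le2n-3$ flips.

Suppose $\sigma_1$ flips at the vector $\sigma$. By (5), every other spin that flips, earlier or later, has $b_i\sigma_1\sigma_i>0$ at this vector. But $B(\sigma)<0$, so some spin never flips. The chain has at most $2(n-2)+1$ flips.

The bound is attained by

$$F_x=nx\,\sigma_1\sigma_2+\sum_{i=3}^n\sigma_i(x\sigma_1-i\sigma_2).$$

Normalize a fixed point by $\sigma_2=1$. Then $x\sigma_1=|x|$, and $\sigma_i=\operatorname{sign}(|x|-i)$ whenever $i\ge3$ and $|x|\ne i$. At most one spin is undetermined at any $x$, so the family is clean. Its rebuilding points are $0,\pm3,\dots,\pm n$.

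### C. Two distorted entries

**Theorem 2.** *For every $m\ge2$ there is a clean 2-family with $10m+4$ spins whose rebuilding points include $(2m+1)(2^{m+2}-2)-2$ consecutive half-integers.*

This gives the lower bound in (4). For $n\ge24$ take $m=\lfloor(n-4)/10\rfloor$ and add uncoupled spins. There are then at least $2^{m+2}\ge2^{n/10}$ rebuildings. For $3\le n\le23$ use $2n-3\ge2^{n/10}$.

To prove Theorem 2, we let a number circulate among four registers, increasing as it goes. The resulting states form an exponentially long path in the cube. On this path both the position $t$ and its square turn out to be quadratic polynomials, so the functional can be made equal to $x^2-(x-t)^2$.

**1°. The registers.** The registers are numbered $a=1,2,3,4$, with indices taken modulo 4. Each has the cells $j=0,\dots,m-1$. A cell contains several neurons $z_\omega$, labelled by pairs of binary digits $uv$.

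- In registers 1, 2 and 3, every cell has the labels $00$ and $11$.
- In register 4, cell $0$ has the labels $01$ and $10$. Cell $m-1$ has $00$, $01$ and $11$. The other cells have all four labels.

There are $10m-3$ neurons in all. A label $u'v'$ *may follow* the label $uv$ of the preceding cell if either $uv=10$ and $u'\ne v'$, or $uv\ne10$ and $u'=v'$.

Let $\ell_a$ be the number of active neurons in register $a$. The register *holds a word* if each of its first $\ell_a$ cells has exactly one active neuron, and each active label after the first may follow the preceding one. The word is *complete* if $\ell_a=m$. Every incomplete word can be continued, including the empty one.

Read the digits in binary, with cell $0$ the least significant. In a complete word of register 1, 2 or 3, the $u$-digits and the $v$-digits spell the same arbitrary number $k<2^m$. A complete word of register 4 consists of some labels $10$, one label $01$, and then labels $00$ or $11$. Its $u$-digits spell an arbitrary $k\le2^m-2$, and its $v$-digits spell $k+1$.

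Define the linear forms

$$R_a=\sum_{\omega\text{ in register }a}\Big(2^{j+2}u+\frac am\Big)z_\omega ,$$

where $j$ and $uv$ are the cell and the label of $\omega$. On a complete word $R_a=4k+a$. So the complete words correspond one-to-one to the integers $r=1,\dots,r_*$, where $r_*=2^{m+2}-1$. We write $w(r)$ for the word of $r$.

Two neurons *conflict* in either of two cases:

- they lie in the same cell of the same register;
- they lie in the $j$-th cells of registers $a$ and $a+1$, and the $v$-digit of the first differs from the $u$-digit of the second.

A state is *regular* if every register holds a word and no two active neurons conflict.

Suppose a regular state contains $w(r)$ in register $a$. The word of a neighboring register is then determined, cell by cell, by its length. In register $a\pm1$ it is an initial segment of $w(r\pm1)$, and all initial segments are possible. The exceptions are $r=1$ and $r=r_*$. There the word of register 4 consists of labels $10$, and its possible lengths are $0,\dots,m-1$.

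**2°. The track.** Add two variables $s_1,s_2=\pm1$, and put

$$\chi_1=-\chi_3=\frac{s_1+s_2}2,\qquad\chi_2=-\chi_4=\frac{s_1-s_2}2 .$$

Exactly one $\chi_a$ equals $1$, and we call this $a$ the *phase*. Then $\chi_{a+2}=-1$ and $\chi_{a\pm1}=0$. Consecutive phases differ by one flip.

The *track* is the set of regular states which, in their phase $a$, satisfy

$$\ell_a=m,\qquad\ell_{a+2}=0,\qquad\max(\ell_{a-1},\ell_{a+1})=m. \tag{6}$$

By item 1°, such a state is specified by $r=R_a$ and $\nu=\ell_{a+1}-\ell_{a-1}$. All values $-m\le\nu\le m$ occur, except that $\nu\ge1$ for $r=1$ and $\nu\le-1$ for $r=r_*$. Define the *position*

$$t=Tr+\nu,\qquad T=2m+1 .$$

It takes each integer value from $X_-=T+1$ to $X_+=Tr_*-1$ exactly once.

The passage from $t$ to $t+1$ is a single flip:

- for $\nu<0$, a label is appended to register $a+1$;
- for $0\le\nu<m$, the last label of register $a-1$ is erased;
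- for $\nu=m$, only registers $a$ and $a+1$ are occupied, and the phase changes to $a+1$.

**3°. The position and its square.** Put

$$P=\sum_b\chi_b\,(TR_b+\ell_{b+1}),\qquad D=\sum_b\chi_bR_{b+1},$$

$$\begin{aligned}Q_1&=(R_1+R_3)(R_2+R_4)-R_1R_3-R_2R_4-D+1,\\ Q_2&=\sum_bR_b(\ell_{b+1}-\ell_{b-1})+mD,\\ Q_3&=(\ell_1-\ell_3)^2+(\ell_2-\ell_4)^2-m^2,\end{aligned}$$

and $Q=T^2Q_1+2TQ_2+Q_3$. These polynomials have degree two.

**Lemma 2.** *On the track, $P=t$ and $Q=t^2$.*

*Proof.* In phase $a$ write $R_\pm=R_{a\pm1}$. We have $R_a=r$ and $R_{a+2}=0$. Hence $P=Tr+\nu$ and $D=R_+-R_-$. Next,

$$Q_1=r(R_++R_-)-R_+R_--R_++R_-+1=r^2-(R_+-r-1)(R_--r+1).$$

At least one of the registers $a\pm1$ is complete, so the last product vanishes and $Q_1=r^2$. Finally,

$$Q_2=r\nu-mR_++mR_-+mD=r\nu,\qquad Q_3=\nu^2 .$$

Thus $Q=(Tr+\nu)^2$. ∎

**4°. The penalties.** It remains to destabilize every state off the track. Let $C_j$ be the sum of $z_\omega z_{\omega'}$ over all conflicting pairs in the $j$-th cells. Put $V_0=C_0$, and for $j\ge1$ put

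$$V_j=C_j+\sum_{\omega\text{ in the }j\text{-th cells}}z_\omega\Big(1-\sum_{\omega'}z_{\omega'}\Big).$$

The inner sum runs over the neurons of the preceding cell of the same register that $\omega$ may follow. Define

$$V=\sum_{j=0}^{m-1}3^{m-j}V_j,$$

$$W=(m-\ell_1)(m-\ell_3)+(m-\ell_2)(m-\ell_4)-2m(\ell_1+\ell_3-m)(\ell_2+\ell_4-m)-4m^2\sum_b\chi_b\ell_b .$$

**Lemma 3.** *(a) $V=0$ on regular states. In any other state some flip lowers $V$ by at least $1$.*

*(b) $W$ is constant on the track. In any other regular state some flip preserves regularity and lowers $W$ by at least $1$.*

The proof is in Appendix A.

**5°. The family.** Set

$$F_x=2xP-Q-\Lambda W-\Lambda^2V. \tag{7}$$

Here $\Lambda\ge1$ exceeds the sum of the oscillations (maximum minus minimum) of $2xP-Q$ and of $W$, for all $x\in[0,Tr_*]$.

By Lemma 3, for these $x$ every fixed point lies on the track. By Lemma 2, on the track

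$$F_x=\text{const}+x^2-(x-t)^2 .$$

Consecutive positions differ by one flip. Hence the fixed points are precisely the track states whose position is nearest to $x$, and they are ground states. Every half-integer between $X_-$ and $X_+$ is a rebuilding point. There are $X_+-X_-=T(2^{m+2}-2)-2$ of them.

Now pass to $10m$ spins by substituting

$$s_1=\sigma_3\sigma_1,\qquad s_2=\sigma_3\sigma_2,\qquad z_\omega=\tfrac12(1+\sigma_3\sigma_\omega).$$

Then (7) becomes a quadratic form plus a constant. Since $s_lz_\omega=\frac12\sigma_l(\sigma_3+\sigma_\omega)$, every product in $B=2P$ contains $\sigma_1$ or $\sigma_2$. We have obtained a 2-family. The additional possibility of flipping $\sigma_3$ cannot create fixed points, so the description above persists up to an overall sign.

So far spurious points are excluded only on a bounded interval. The next lemma, proved in Appendix B, removes this restriction.

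**Lemma 4.** *Let a 2-family, numbers $X_-<X_+$ and a number $\delta>0$ satisfy the following conditions.*

1. *There are no spurious fixed points for $X_-<x<X_+$.*
2. *On $[X_+,X_++\delta]$ the only fixed points are $\pm\sigma^+$, and on $[X_--\delta,X_-]$ they are $\pm\sigma^-$, where $\sigma_1^\pm=\sigma_2^\pm=1$.*
3. *In $B(1,1,\sigma_3,\dots)$ the coefficient $b_i$ of every $\sigma_i$, $i\ge3$, is nonzero.*

*Then there is a clean 2-family with four more spins and the same rebuilding points in $(X_-,X_+)$.*

Condition 1 has been checked. Condition 2 holds with $\delta=1/4$, because the ends of the track have the phases 1 and 3, where $s_1=s_2$.

For condition 3, put $\sigma_1=\sigma_2=1$. Then

$$B=2\sigma_3(TR_1+\ell_2-TR_3-\ell_4).$$

Every neuron has a nonzero coefficient in the bracket, and this is its $b_\omega$. The coefficient $b_3$ is the sum of all the $b_\omega$, which equals $-4T+2m-(4m-3)<0$. This proves Theorem 2. ∎

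### D. Generalizations

**1°. An external field.** Let $A$ and $B$ also contain arbitrary linear terms, so that the network is placed in a field affine in $x$. Denote the corresponding maximum by $N^h_p(n)$.

**Theorem 3.** *For $n\ge1$,*
$$N_0^h(n)=n,\qquad N_1^h(n)=\Big\lfloor\frac{(n+3)^2}4\Big\rfloor-3 .$$
*For $n\ge3$ and $2\le p\le n$, the bounds (4) hold for $N_p^h(n)$.*

So with a field the growth is linear, quadratic and exponential for $p=0,1,2$. The last statement is covered by Theorem 2 and Appendix C. The exact values are proved in Appendix D.

**2°. Binary patterns.** The family of Theorem 2 can be taken with rational coefficients. It can then be obtained from $\pm1$ patterns, if exponentially many patterns are allowed and $p$ counts distorted coordinates instead of entries.

Indeed, fix $i\ne j$ and $\epsilon=\pm1$. The sum of $(\xi,\sigma)^2$ over all $\xi\in\{\pm1\}^n$ with $\xi_i\xi_j=\epsilon$ is $2^n\epsilon\,\sigma_i\sigma_j$ plus a constant. Multiplying the $i$-th coordinate of these patterns by $1-x$ gives $2^n\epsilon(1-x)\sigma_i\sigma_j$. Repeating such groups, with only the coordinates 1 and 2 distorted, produces a positive multiple of any rational 2-family.

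## III. Discussion and Interpretations

### A. Neural networks

In a clean network the result of asynchronous relaxation is a ground state, whatever the initial state. Theorem 2 shows that this is compatible with exponentially many different outcomes of learning, although only two numbers in the training data vary. We make no claim that the relaxation is fast.

The network of Theorem 2 is also an analog-to-digital converter. For $X_-\le x\le X_+$, the register named by the phase holds $w(r)$, where $r$ is an integer nearest to $x/T$. Thus $m$ binary digits of the input are obtained with $10m+4$ symmetrically coupled spins and no spurious states.

The input enters here through the couplings of two spins. In the converter of [4] it enters as an external field. By Theorem 3, a clean binary network of that kind needs at least $2^m-1$ spins to pass through $2^m$ levels, however its hidden spins are used.

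**Note.** Lemma 1 also shows that the rotated model of [1] cannot combine the two properties. Its functional is

$$(p-2x)y^2+2(p-x)yM+pM^2,\qquad y=\sum_{l\le p}u_l\sigma_l,\quad\sum_lu_l^2=p,$$

where $M$ is the sum of the last $q=n-p$ spins. Take $q\ge2p$. The last $q$ spins agree in every fixed point [1], so the chain never flips them, and we may put $M=q$. Since $|y|\le p$, the function $B=-2y(y+q)$ decreases with $y$. Hence each of the first $p$ spins flips at most once. If such a model has more than $p$ rebuildings, it has spurious fixed points for some $x$.

### B. The Ising model

A clean family is an Ising system with no metastable states at zero temperature. Its energy therefore shows no hysteresis when $x$ is swept. For systems driven only by a field, the simple case $p=0$ of Theorem 3 agrees with the observation in [12] that nontrivial switching orders of interacting spins entail avalanches. Driving the couplings of two spins removes this limitation.

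Spins of unbounded degree are essential. By (5), each rebuilding point of a clean family is a zero of a nonconstant local field. If every spin interacts with at most $d$ others, there are at most $n2^d$ such zeros. So a clean model on a fixed lattice with finite-range interaction has only $O(n)$ rebuildings.

The exponents in (4) do not match: for $p=2$ they are $0.1$ and $\gamma_2\approx0.76$. We have not determined the true rate, nor whether it stays below $1$ when $p$ grows with $n$.

## IV. Appendix

### A. The proof of Lemma 3

**(a)** Call an active neuron *faulty* if it conflicts with another active neuron, or if it lies in a cell $j\ge1$ and has no active predecessor that it may follow. A state is regular exactly when it has no faulty neuron, and then all $V_j$ vanish.

Otherwise take a faulty neuron with the least cell number $j$. If $j\ge1$, each cell $j-1$ has at most one active neuron. So all terms of $V_j$ are nonnegative, and switching the chosen neuron off lowers $V_j$ by at least $1$.

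Each label may be followed by at most two labels, so $V_{j+1}$ (if present) rises by at most $2$. The other $V_i$ do not change. Thus $V$ drops by at least $3^{m-j}-2\cdot3^{m-j-1}\ge1$.

**(b)** By (6), $W=-4m^3$ on the track. In general $W$ is affine in each $\ell_b$, with the integer slope

$$W_b=-(m-\ell_{b+2})-2m(\ell_{b-1}+\ell_{b+1}-m)-4m^2\chi_b .$$

In a regular state the first two terms together have modulus at most $3m^2$. So in phase $a$ we have $W_a<0$ and $W_{a+2}>0$. If moreover $\ell_{a+2}=0$, then

$$W_{a\pm1}=2m(m-\ell_a)-(m-\ell_{a\mp1}). \tag{8}$$

Erasing the last label of a word always preserves regularity. A regular state off the track falls under one of three cases.

A) $\ell_{a+2}>0$. Erase the last label of register $a+2$.

B) $\ell_{a+2}=0$ and $\ell_a<m$. Then both slopes (8) are positive. If one of the registers $a\pm1$ is nonempty, erase its last label. If both are empty, continue the word of register $a$; no conflict can arise.

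C) $\ell_{a+2}=0$, $\ell_a=m$ and $\ell_{a\pm1}<m$. Then both slopes (8) are negative. At least one of the registers $a\pm1$ is not register 4. Append to it the label $00$ or $11$ dictated by register $a$. Its other neighbor is empty, so the state stays regular. ∎

### B. The proof of Lemma 4

**1°. The construction.** Let $M$ bound all $|\alpha_i|$ and $|\beta_i|$. Choose the following constants in the order listed.

- Positive $K_i$, $i\ge2$, larger than $M(1+|x|)$ for all $x\in[X_--\delta,X_++\delta]$. We also require the sets $I_i=\{x:\big||xb_i|-K_i\big|\le M\}$, $i\ge3$, to be pairwise disjoint. Put $K=\sum_iK_i$.
- $\kappa>M$ with $\kappa\delta>2K$.
- $Z>\max|X_\pm|+\delta$ with $Z|b_i|>M+2K_i$ for all $i\ge3$.
- $Y>3\kappa Z$.

Add spins $e_\pm,e'_\pm$ and put $\eta_\pm=(e_\pm+e'_\pm)/2\in\{-1,0,1\}$. A single flip can move $\eta_\pm$ to any adjacent value. With $y_+=x-X_+$ and $y_-=X_--x$, define

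$$H_\pm=Y\sigma_1+\kappa y_\pm(2\sigma_1+\sigma_2)+\sum_{i\ge2}K_i\sigma_i^\pm\sigma_i,$$

$$\tilde F_x=F_x+\sum_\pm\big[\eta_\pm H_\pm-(Y+K)\eta_\pm^2\big].$$

This is again a 2-family.

**2°. The added spins.** Normalize a fixed point of $\tilde F_x$ by $\sigma_1=1$, and omit the index $\pm$ for a moment. Then $|H-Y-\lambda\kappa y|\le K$ for some $\lambda\in\{1,3\}$.

Stability of $\eta=1$ requires $H\ge Y+K$. Stability of $\eta=0$ requires $|H|\le Y+K$, and that of $\eta=-1$ requires $H\le-Y-K$. Consequently:

- $\eta=1$ implies $y\ge0$;
- $y\ge\delta$ implies $\eta=1$;
- $\eta=-1$ implies $y\le-2Y/(3\kappa)<-2Z$, and hence $|x|>Z$.

For $X_-<x<X_+$ it follows that $\eta_+=\eta_-=0$. So $\sigma$ is a fixed point of $F_x$, and every fixed point of $\tilde F_x$ has the value $\max F_x$. This settles the middle interval, including its rebuilding points.

**3°. The outer intervals.** The two sides are symmetric under $x\to-x$, so let $x\ge X_+$. Then $\eta_+\in\{0,1\}$ and $\eta_-\in\{0,-1\}$.

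Suppose $\eta_+=1$. The local field on $\sigma_2$ is

$$h_2+(\kappa y_++K_2)+\eta_-(\kappa y_-+K_2).$$

The last term is nonnegative, because $\eta_-=-1$ implies $\kappa y_-<-2\kappa Z<-K_2$. Also $|h_2|\le M(1+|X_+|)+My_+<K_2+\kappa y_+$. Therefore $\sigma_2=1$. The local field on $\sigma_i$, $i\ge3$, is then

$$\alpha_i+xb_i+K_i(\sigma_i^++\eta_-\sigma_i^-). \tag{9}$$

A) Let $X_+\le x\le X_++\delta$. Here $\eta_-=0$. If $\eta_+=0$, then $\sigma=\sigma^+$ by condition 2. If $\eta_+=1$, then $\sigma=\sigma^+$ by (9) and the choice of $K_i$. Only $\eta_+$ is undetermined.

B) Let $X_++\delta<x\le Z$. Here $\eta_+=1$ and $\eta_-=0$. Unless $x\in I_i$, the sign of (9) is that of $xb_i+K_i\sigma_i^+$. At most one $\sigma_i$ is undetermined.

C) Let $x>Z$. Here $\eta_+=1$, and (9) gives $\sigma_i=\operatorname{sign}b_i$ for all $i\ge3$. Only $\eta_-$ is undetermined.

In each case at most one of the variables $\sigma_i,\eta_\pm$ is undetermined, and it has two adjacent possible values. If both values occur at fixed points, each gives at least as large a functional as the other. So all fixed points have the same value. ∎

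### C. The upper bound in (4)

The argument allows an external field. Let a clean $p$-family have $N$ rebuilding points, and put $\theta=N/(8n^2)$. We may assume $\theta\ge2$. Call an undistorted spin *frequent* if the chain flips it at least $\theta$ times, and *rare* otherwise. Let $f$ be the number of frequent spins.

**Step 1: $\theta\le3^{f+p}$.** Form $\lfloor N/(n+1)\rfloor\ge N/(4n)$ disjoint groups of $n+1$ consecutive rebuilding points. The rare spins make at most $n\theta=N/(8n)$ flips in total. So at least $N/(8n)$ groups contain no flip of a rare spin.

In each such group some spin $i$ flips twice. Take two successive flips of it, made at the vectors $\sigma,\sigma'$ and the points $x\le x'$. By (5), $\beta_i(\sigma)$ and $\beta_i(\sigma')$ have opposite signs, and for all real $y$

$$h_i(\sigma,y)-h_i(\sigma',y)=\beta_i(\sigma)(y-x)-\beta_i(\sigma')(y-x').$$

This function of $y$ has exactly one zero, which lies in $[x,x']$. Since $h_i$ is affine in the spins, the function depends only on $i$ and $\sigma-\sigma'$. Different groups therefore give different pairs $(i,\sigma-\sigma')$.

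The difference $\sigma-\sigma'$ is supported on the frequent and distorted spins. So there are at most $n3^{f+p}$ such pairs, and $N/(8n)\le n3^{f+p}$.

**Step 2: $\theta\le3\cdot2^pn\,2^{\,n-2^{1-p}f}$ if $f\ge1$.** A frequent spin flips at least $\theta/3$ times in each direction. By (5), the direction is determined by the vector $c=(\sigma_1,\dots,\sigma_p)$. Hence there are two different vectors $c$ at each of which this spin flips at least $\theta'=\theta/(3\cdot2^p)$ times.

By averaging, for some $c$ there is a set $U$ of at least $2^{1-p}f$ undistorted spins, each flipping at least $\theta'$ times at $c$. Let $i\in U$ have the largest $|\beta_i(c)|$, and call this value $b$. It is positive.

Record the vector just before every $n$-th flip of spin $i$ at $c$, starting with the first. This gives at least $\theta'/n$ vectors. Each of these flips raises $B$ by $2b$, and no flip of the chain lowers it. So the values of $B$ at any two recorded vectors differ by at least $2nb$.

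On the other hand, two vectors that have the given $c$ and agree outside $U$ differ in $B$ by at most $2|U|b<2nb$. The recorded vectors are therefore distinct outside $U$, and $\theta'/n\le2^{n-|U|}$.

**Step 3.** Combining the two steps (for $f=0$ Step 1 suffices),

$$\theta\le3^{p+1}n\,\min\big(3^f,\;2^{\,n-2^{1-p}f}\big)\le3^{p+1}n\,2^{\gamma_pn}.$$

The last inequality holds because the minimum is largest when its two arguments are equal. ∎

### D. The exact values in Theorem 3

**1°. The case $p=0$.** All slopes $\beta_i$ are constant, so by (5) each spin flips at most once. The bound $n$ is attained by $\sum_i\sigma_i(x-i)$.

**2°. The upper bound for $p=1$.** Write $s=\sigma_1$, and let $\tau$ be the vector of the other spins. Call one of these spins *reversible* if $\beta_i(s)\beta_i(-s)<0$. Let $\rho$ be the number of reversible spins, and $\mu=n-1-\rho$ the number of the rest. By (5), each of the latter flips at most once.

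The flips of $s$ divide the chain into runs, and a reversible spin flips at most once per run. Consider a run lying between two flips of $s$, which leads from $(s,\tau)$ to $(s,\tau')$. Then

$$B(-s,\tau)<B(s,\tau)\le B(s,\tau')<B(-s,\tau').$$

Any flip of a reversible spin in this run lowers $B(-s,\cdot)$. So the run must contain a flip of one of the other $\mu$ spins.

There are thus at most $\mu$ such runs, at most $\mu+1$ flips of $s$, and at most $\mu+2$ runs in all. The length of the chain is at most

$$\mu+(\mu+1)+\rho(\mu+2)=(\mu+2)(\rho+2)-3. \tag{10}$$

The maximum of (10) under $\mu+\rho=n-1$ is $\lfloor(n+3)^2/4\rfloor-3$.

**3°. Attainment of (10).** The order of flips below resembles the quadratic ascent on a star in [8]. Take the spin $s$ and neurons $g_1,\dots,g_\mu,z_1,\dots,z_\rho$. For $0\le j\le\mu$ put

$$f_j=(-1)^j(4j-x),\qquad\varphi_j=(-1)^j(4j+2),$$

and let

$$f=f_0+\sum_{j=1}^\mu g_j(f_j-f_{j-1}),\qquad\varphi=\varphi_0+\sum_{j=1}^\mu g_j(\varphi_j-\varphi_{j-1}).$$

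With distinct $\varepsilon_i\in(0,\frac14)$ define

$$F_x=\Lambda^2\sum_{j=1}^\mu g_j(x-4j+1)+\Lambda sf+\sum_{i=1}^\rho z_i(sx+\varphi+\varepsilon_i).$$

This is a 1-family with a field. For sufficiently large $\Lambda$, its fixed points are described as follows for all real $x$.

*The neurons $g_j$.* Outside the window $|x-(4j-1)|<\frac14$, the first sum dominates the other terms, which are $O(\Lambda(1+|x|))$. So there $g_j$ is active exactly when $x>4j-1$. The active neurons are therefore $g_1,\dots,g_j$ for some $j$. Here $x>4j-\frac54$ unless $j=0$, and $x<4j+\frac{13}4$ unless $j=\mu$. In particular $f=f_j$ and $\varphi=\varphi_j$.

*The spin $s$.* Let $J_k=[4k-4,4k]$ for $k=0,\dots,\mu+1$, with $J_0$ extended to $-\infty$ and $J_{\mu+1}$ to $+\infty$. The local field on $s$ is $\Lambda f_j+x\sum_iz_i$. Outside the windows $|x-4k|<\frac14$, $0\le k\le\mu$, it has the sign of $f_j$. Hence there $s=(-1)^k$ on $J_k$.

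*The neurons $z_i$.* Let $\psi(x)=(-1)^k(x-4k+2)$ on $J_k$. If $|x-4j|\ge\frac54$, then $sx+\varphi_j=\psi(x)$. If $|x-4j|<\frac54$, then both $(-1)^j(sx+\varphi_j)$ and $(-1)^j\psi(x)$ exceed $\frac34$. In either case $z_i$ is determined by the sign of $\psi(x)+\varepsilon_i$. This function changes sign once in each $J_k$, within $\frac14$ of $4k-2$.

We have found $\mu$ windows for the $g_j$, $\mu+1$ windows for $s$, and $\rho(\mu+2)$ points for the $z_i$. Their closures are pairwise disjoint. At any $x$ at most one variable is undetermined, so the family is clean. The unique ground state differs on the two sides of each window or point, so each contributes a rebuilding. Thus (10) is attained. ∎
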